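\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xe}{\widehat{\mathbf{X}}}
\newcommand{\se}{\widehat{\sigma}}
\newcommand{\pe}{\widehat{P}}

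\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Inductive Pairwise Ranking: A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sample complexity theorem of \citet{nr} for ranking items with features from non-actively chosen comparisons. The theorem is false as printed: it permits one comparison per pair, and the least-squares step of the Inductive Pairwise Ranking (IPR) algorithm can then misorder a constant fraction of all pairs. We replace that step by another convex program and prove the whole guarantee, with the printed numbers of pairs and comparisons and an explicit value for the unspecified constant. The proof consists of an optimality condition, one exponential moment and a count of inversions. It uses no matrix completion theory. It also removes the condition number and improves the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. The same lemmas give a guarantee for the unmodified algorithm when each pair is compared more often.
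\end{abstract}

\section{Introduction}
In \textit{non-active} ranking, a learner sees $K$ noisy comparisons of each of $m$ random pairs among $n$ items. It must return an ordering that is wrong on at most a fraction $\epsilon$ of all pairs. In the \textit{inductive} setting, it also sees $d$ features of each item. The main theorem of \citet{nr}, henceforth NR, asserts that their IPR algorithm succeeds with $m$ of order $d^2\log(n)/\epsilon^2$, up to factors involving the margin and the conditioning of the features.

Their argument imports four results: a Rademacher risk bound with its trace-norm estimate \citep{chd15}, a transfer between sampling models, the ranking analysis of \citet{ra}, and the approximation guarantee of \citet{cfr}. None of these is needed. The features matter only because they confine the unknown matrix to a known space of dimension at most $d^2$.

\paragraph{Our Contributions: }The literal statement of NR has no proof, so we say exactly what is changed.
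\begin{enumerate}
\item \textit{Guarantee: }Theorem~\ref{thm:main} keeps the model, the sample sizes and the conclusion of NR. It changes the convex program inside IPR, and it shows that their unspecified constant $C_2$ can be taken to be the squared Lipschitz constant of the link.
\item \textit{Proof: }The only probabilistic tools used for Theorem~\ref{thm:main} are Markov's inequality, Hoeffding's lemma and Maclaurin's inequality.
\item \textit{Original algorithm: }Theorem~\ref{thm:ls} keeps the algorithm of NR and corrects the condition on $K$.
\item \textit{Counterexample: }Proposition~\ref{prop:false} shows that the printed algorithm and the printed $K$ cannot both be kept, and that no algorithm allows $C_2$ to be a universal constant.
\end{enumerate}

\subsection{Related Work and Background}
We know of no later proof or correction of the theorem of NR. The closest work falls into two groups, after which we credit the ideas we borrow.

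\paragraph{Ranking Models: }
\begin{enumerate}
\item \textit{Low rank models: }\citet{ra} introduced the scheme of completing a link-transformed preference matrix and then ranking. The passage from Frobenius error to ranking error in Lemma~\ref{lem:rank} follows their idea.
\item \textit{Item feature models: }\citet{chd17} and \citet{sr} use features to rank from fewer comparisons in score-based models. \citet{pbr} bound the pairwise error of bounded Bradley--Terry likelihood fits through a margin and a Rademacher complexity. \citet{lee} study bilinear preferences in an online setting.
\end{enumerate}
That convex ranking losses can be inconsistent is known \citep{dmj}. Our counterexample shows that this happens within the hypotheses of NR.

\paragraph{Inductive Matrix Completion: }Guarantees under additive noise have been sharpened by \citet{ledent} and \citet{ym}. For binary observations without features, \citet{dpbw} and \citet{klms} maximize the likelihood under an entrywise bound. For the logit link, our program is the analogue of theirs on the feature space.

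\paragraph{Proof Techniques: }Our loss is the \textit{matching loss} of \citet{ahw}. Absorbing the noise into a negative quadratic term is the offset method of \citet{lrs}. Bounding a maximum by an average over a shrunken copy of a convex body is the argument of \citet{bk}. Comparing inversions with score errors is in the spirit of \citet{dg} and \citet{cfr}. We prove what we use from these sources.

\section{Feature-aware Ranking}
\subsection{Notation and Preliminaries}
\textit{General notation: }Entries of an $n\times n$ matrix, $n\ge2$, are indexed by $e=(i,j)\in[n]^2$. We write $\norm{\cdot}_\infty$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the entrywise maximum, Frobenius and trace norms. The root mean square of the entries is
\[
\norm{\bH}:=\norm{\bH}_F/n .
\]
\textit{Link functions: }A link $\psi$ is continuous and strictly increasing on $[0,1]$. Like the logit, it may be infinite at $0$ and $1$. It acts on matrices entrywise.

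\noindent\textit{Preference matrices: }A preference matrix $\bP\in[0,1]^{n\times n}$ has $P_{ij}+P_{ji}=1$. It belongs to $\mathcal P_n^{ST}$ if the relation $P_{ij}>1/2$ is transitive. Put
\[
P_{\min}=\min_{i\ne j}P_{ij},\qquad I=[P_{\min}/2,\,1-P_{\min}/2],\qquad \Delta=\min_{i\ne j}\abs{\psi(P_{ij})-\psi(1/2)} .
\]
For a ranking $\sigma$ and any matrix $\bQ$, let $\dist(\sigma,\bQ)$ be the number of $(i,j)$ such that $Q_{ij}>1/2$ and $\sigma$ puts $i$ below $j$, divided by $\binom n2$.

\noindent\textit{Classical facts: }
\begin{enumerate}
\item \textit{Hoeffding's lemma} \citep{hoeffding}. If $\xi$ has mean zero and lies in an interval of length one, then $\E\exp(t\xi)\le\exp(t^2/8)$ for all real $t$.
\item \textit{Maclaurin's inequality} \citep{hlp}. The expected product of $m$ numbers drawn uniformly without replacement from a nonnegative list is at most the $m$th power of the mean of the list.
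\item \textit{Eckart--Young.} The truncated $r$-SVD of a matrix is a nearest matrix of rank at most $r$ in Frobenius norm.
\end{enumerate}

\subsection{Feature Low Rank Model}
Let $\bA\in\R^{d\times n}$ be the known feature matrix and let $\kappa=\sigma_{\min}(\bA)/\sigma_{\max}(\bA)\le1$. The space
\[
\cV=\{\bA^\top\bZ\bA:\bZ\in\R^{d\times d}\}
\]
has dimension at most $d^2$. Let $\Pi$ be the orthogonal projection onto it. The class $\mathcal P_n(\psi,r,\bA)$ of NR consists of the preference matrices for which $\bM:=\psi(\bP)$ has rank at most $r$ and lies in $\cV$, say $\bM=\bA^\top\bZ_0\bA$.

Our standing assumptions are theirs: $\bP\in\mathcal P_n(\psi,r,\bA)\cap\mathcal P_n^{ST}$, the margin $\Delta$ is positive, and $\psi$ is $L$-Lipschitz on $I$. In particular, $\Delta\le L/2$.

\section{Problem Setup and Solution Approach}
The set $\Xi\subseteq[n]^2$ of compared pairs is uniform among sets of size $m$. For $i\ne j$, let $\pe_{ij}$ be the mean of $K$ independent Bernoulli$(P_{ij})$ outcomes, and let $\pe_{ii}=1/2$. We draw these independently for all entries and independently of $\Xi$, and reveal only those in $\Xi$. The errors $\xi_e=\pe_e-P_e$ are independent and have mean zero, and each lies in an interval of length one.

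\subsection{Algorithm}
IPR has three steps.
\begin{enumerate}
\item \textit{Completion: }Fit $\Xe\in\cV$ to the observations by a convex program.
\item \textit{Truncation: }Let $\bX'$ be the truncated $r$-SVD of $\Xe$ and set $\bQ=\psi^{-1}(\bX')$. Values outside the range of $\psi$ are sent to $0$ or $1$.
\item \textit{Ranking: }Return any $\se$ with $\dist(\se,\bQ)\le\gamma\min_\sigma\dist(\sigma,\bQ)$, where $\gamma\ge1$. Alternatively, use the Copeland procedure, which sorts by $v_i=\#\{j:Q_{ij}>1/2\}$ and breaks ties arbitrarily. In that case set $\gamma=5$, as NR do.
\end{enumerate}
For completion, NR use least squares:
\begin{equation}\tag{LS}\label{eq:ls}
\text{minimize }\sum_{e\in\Xi}\bigl(X_e-\psi(\pe_e)\bigr)^2\quad\text{over }\bX=\bA^\top\bZ\bA\text{ with }\norm{\bZ}_*\le C_L .
\end{equation}
Let $N_e=\psi(\pe_e)-M_e$ on $\Xi$ and $N_e=0$ elsewhere. Their proof sets $C_L=\norm{\bZ_1}_*$, where $\bZ_1=(\bA^\top)^\dagger(\bM+\bN)\bA^\dagger$. We call any $C_L\ge\min(\norm{\bZ_0}_*,\norm{\bZ_1}_*)$ \textit{admissible}.

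The trouble is that $\psi(\pe_e)$ is a biased estimate of $M_e$. We therefore leave the data untransformed. Let $\Psi$ be an antiderivative of $\psi^{-1}$, and use the matching loss:
\begin{equation}\tag{ML}\label{eq:ml}
\text{minimize }\sum_{e\in\Xi}\bigl(\Psi(X_e)-\pe_eX_e\bigr)\quad\text{over }\bX\in\cV\text{ with all entries in }\psi(I).
\end{equation}
The objective is convex, and the feasible set is a compact polytope containing $\bM$. Each program takes one parameter describing the size of $\bM$: the radius $C_L$ for \eqref{eq:ls}, and the interval $I$ for \eqref{eq:ml}.

\section{Analysis}
Theorem~1 of NR asserts that IPR with \eqref{eq:ls} achieves $\dist(\se,\bP)\le\epsilon$ with probability at least $1-3/n^3$ whenever
\begin{align}
m&>\frac{48C_2^2d^2\log(n)(1+\gamma)^2}{\kappa^8\epsilon^2\Delta^4},\label{eq:m}\\
K&\ge\frac{16(1+\gamma)mL^2\log(n)}{n^2\Delta^2\epsilon}.\label{eq:K}
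\end{align}
They do not specify $C_2$. It is inherited from a risk bound for bounded Lipschitz losses \citep{chd15}, and by Proposition~\ref{prop:false} it has to depend on the link. We allow any $C_2\ge L^2$. Thus $C_2=1$ works if the link is rescaled to have $L=1$, which does not alter the model.

\begin{theorem}[\textbf{Ranking with the printed sample sizes}]\label{thm:main}
Let $\epsilon>0$ and let $m$ satisfy \eqref{eq:m} with $C_2\ge L^2$. For every $K\ge1$, and in particular under \eqref{eq:K}, IPR with \eqref{eq:ml} achieves $\dist(\se,\bP)\le\epsilon$ with probability at least $1-1/n^3$.
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:rate} below holds for all $m\ge1$ and $n\ge28$. So for $\epsilon\ge6(1+\gamma)/n$, it suffices to compare $162(1+\gamma)L^2d^2\log(n)/(\epsilon\Delta^2)$ pairs once each, whatever the conditioning or coherence of $\bA$.
\end{remark}

The proof uses two lemmas, which are stated and proved directly after it.

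\begin{proof}
We may assume $\epsilon<1$. Put $u=(1+\gamma)C_2/(\epsilon\Delta^2)$, so that $u\ge4(1+\gamma)/\epsilon\ge8$. By \eqref{eq:m}, $n^2\ge m>48u^2d^2\log n$, and hence $n>5u\ge40$.

Let $\bH=(\Xe-\bM)/L\in\cV$. At the minimizer $\Xe$, the derivative of the objective in the direction of $\bM-\Xe$ is nonnegative. That is,
\[
\sum_{e\in\Xi}\bigl(\psi^{-1}(\widehat X_e)-P_e\bigr)H_e\le\sum_{e\in\Xi}\xi_eH_e .
\]
Since $\psi$ is increasing and $L$-Lipschitz on $I$, for every $e\in[n]^2$ the number $\psi^{-1}(\widehat X_e)-P_e$ has the sign of $H_e$ and modulus at least $\abs{H_e}$. Hence $\norm{\bH}_\infty\le1$ and $\sum_{e\in\Xi}(H_e^2-\xi_eH_e)\le0$.

With probability at least $1-1/n^3$, Lemma~\ref{lem:sample} now gives $\norm{\bH}^2\le9d^2\log(n)/m$, and Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:rate}
\dist(\se,\bP)\le(1+\gamma)\Bigl(\frac3n+\frac{81L^2d^2\log n}{m\Delta^2}\Bigr).
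\end{equation}
Even with $C_2$ in place of $L^2$, the right side is at most $3\epsilon/20+81\epsilon/(48u)<2\epsilon/5$.
\end{proof}

\begin{lemma}[\textbf{From sampled entries to all entries}]\label{lem:sample}
Let $n\ge28$. Let the $\xi_e$ be any mean-zero variables, independent of each other and of $\Xi$, each lying in an interval of length one. With probability at least $1-1/n^3$, every $\bH$ in $\cB=\{\bH\in\cV:\norm{\bH}_\infty\le1\}$ satisfies
\[
m\norm{\bH}^2\le5\sum_{e\in\Xi}(H_e^2-\xi_eH_e)+9d^2\log n .
\]
\end{lemma}

\begin{proof}
Put $F(\bH)=\frac45m\norm{\bH}^2-4\sum_{e\in\Xi}(H_e^2-\xi_eH_e)$. It suffices to show that $F\le7d^2\log n$ on $\cB$. For fixed $\bH\in\cB$, Hoeffding's lemma and the bound $\exp(-2x)\le1-\frac45x$ on $[0,1]$ give
\[
\E\exp(4\xi_eH_e-4H_e^2)\le\exp(-2H_e^2)\le1-\tfrac45H_e^2 .
\]
Multiply over $e\in\Xi$ and average over $\Xi$ by Maclaurin's inequality:
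\[
\E\exp F(\bH)\le\exp\bigl(\tfrac45m\norm{\bH}^2\bigr)\bigl(1-\tfrac45\norm{\bH}^2\bigr)^m\le1 .
\]
By Fubini and Markov, with probability at least $1-1/n^3$ the average of $\exp F$ over $\cB$, with respect to volume in $\cV$, is at most $n^3$.

On this event, take any $\bH\in\cB$. The set $(1-n^{-3})\bH+n^{-3}\cB$ lies in $\cB$ and has at least a fraction $n^{-3d^2}$ of its volume. Its points are within $2n^{-3}$ of $\bH$ in $\norm{\cdot}_\infty$. In that norm, $F$ is Lipschitz on $\cB$ with constant $\frac85m+12m\le14n^2$. So $F\ge F(\bH)-1$ on this set, and
\[
n^{-3d^2}\exp(F(\bH)-1)\le n^3 .
\]
Thus $F(\bH)\le(3d^2+3)\log n+1\le7d^2\log n$.
\end{proof}

\begin{lemma}[\textbf{From matrix error to ranking error}]\label{lem:rank}
For $n\ge9$ and any matrix $\Xe$, the truncation and ranking steps return $\se$ with
\[
\dist(\se,\bP)\le(1+\gamma)\Bigl(\frac3n+\frac{9\norm{\Xe-\bM}^2}{\Delta^2}\Bigr).
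\]
\end{lemma}

\begin{proof}
Since $\bM$ has rank at most $r$, we have $\norm{\bX'-\Xe}\le\norm{\bM-\Xe}$, so $\norm{\bX'-\bM}\le2\norm{\Xe-\bM}$. Let $w$ count the entries where exactly one of $Q_e$ and $P_e$ exceeds $1/2$. Off the diagonal, such an entry has $\abs{X'_e-M_e}\ge\Delta$. Thus $w\le n+4n^2\norm{\Xe-\bM}^2/\Delta^2$, and it suffices to show that $\se$ misorders at most $(1+\gamma)w$ pairs.

By transitivity, we can label the items so that $P_{ij}>1/2$ exactly when $i>j$. This order has at most $w$ disagreements with $\bQ$. A $\gamma$-approximate ranking therefore has at most $\gamma w$ with $\bQ$, and at most $\gamma w+w$ with $\bP$.

For Copeland, put $\delta_i=\abs{v_i-(i-1)}$, so that $\sum_i\delta_i\le w$. If $i>j$ are misordered, then $v_i\le v_j$, and so $i-j\le\delta_i+\delta_j$. Charge this pair to an endpoint with the larger $\delta$. Item $i$ is charged only for partners within distance $2\delta_i$, hence at most $4\delta_i$ times. The total is at most $4w\le(1+\gamma)w$.
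\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
If $\Xi$ is instead a uniform set of $m$ unordered pairs, orient each by a fair coin and add the constraints $X_{ii}=\psi(1/2)$ to \eqref{eq:ml}. In Lemma~\ref{lem:sample}, restrict $\cV$ to matrices with zero diagonal and apply Maclaurin's inequality to the numbers $1-\frac25(H_{ij}^2+H_{ji}^2)$, $i<j$. Their mean is at most $1-\frac45\norm{\bH}^2$, so Theorem~\ref{thm:main} is unchanged.
\end{remark}

The same lemmas cover the original program, essentially by deleting the factor $m/n^2$ from \eqref{eq:K}. We make explicit two conditions on which NR also rely: a bound on the loss, and a lower bound on $K$ in terms of $P_{\min}$, which appears in the proof of their Lemma~1.

\begin{theorem}[\textbf{Ranking with the printed algorithm}]\label{thm:ls}
Let $\epsilon>0$, let $m$ satisfy \eqref{eq:m} with $C_2\ge L^2$, and let
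\[
K\ge\max\Bigl(\frac{750(1+\gamma)L^2}{\Delta^2\epsilon},\ \frac{10}{P_{\min}^2}\Bigr)\log n .
\]
Run IPR with \eqref{eq:ls} and an admissible $C_L$. With probability at least $1-3/n^3$, every solution obeying the loss bound $\norm{\Xe-\bM}_\infty^2\le C_2$ yields $\dist(\se,\bP)\le\epsilon$.
\end{theorem}

\begin{proof}
As before, we may assume $\epsilon<1$, and then $n>40$. Put $t=\sqrt{5\log(n)/(2K)}\le P_{\min}/2$. Hoeffding's inequality gives $\Pr(\abs{\xi_e}>t)\le2\exp(-2Kt^2)=2n^{-5}$. So with probability at least $1-2/n^3$, every $\pe_e$ lies in $I$ and $\norm{\bN}_F^2\le mL^2t^2$.

One of $\bM$ and $\bA^\top\bZ_1\bA=\bM+\Pi\bN$ is feasible, and both are within Frobenius distance $\norm{\bN}_F$ of $\bM+\bN$. Optimality and the triangle inequality give $\sum_{e\in\Xi}(\widehat X_e-M_e)^2\le4\norm{\bN}_F^2$. Apply Lemma~\ref{lem:sample}, with zero in place of each $\xi_e$, to $(\Xe-\bM)/\sqrt{C_2}$. Outside a further event of probability $1/n^3$,
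\[
\norm{\Xe-\bM}^2\le\frac{50L^2\log n}{K}+\frac{9C_2d^2\log n}{m}.
\]
In Lemma~\ref{lem:rank}, the first term contributes at most $3\epsilon/5$. The rest is below $2\epsilon/5$, as computed after \eqref{eq:rate}.
\end{proof}

\section{Necessity of the Corrections}
NR obtain the factor $m/n^2$ in \eqref{eq:K} from their Equation~(3). There a risk bound is applied, without a training error term, to the target $\bM+\bN$, which itself depends on $\Xi$. As a result, the noise on $m$ entries is averaged over $n^2$ entries. The next result shows that no other argument can close this gap. It is not used in the proofs above, and its proof is in the appendix.

\begin{proposition}\label{prop:false}
Let $\epsilon=1/20$ and $\gamma=5$. For each statement below, there are instances with $n\to\infty$, $d=O(n^{1/5})$ and $\kappa=K=1$ that satisfy the standing assumptions, \eqref{eq:m} and \eqref{eq:K}, and for which the statement holds.
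\begin{enumerate}
\item[(a)] IPR with \eqref{eq:ls}, any admissible $C_L$ and the Copeland procedure has $\dist(\se,\bP)>\epsilon$ with probability tending to one. Here $\psi$ is finite, and $\psi$, $L$, $P_{\min}$ and $\Delta$ do not depend on $n$. The value of $C_2$ may be any prescribed constant, or even any prescribed power of $d$.
\item[(b)] Every algorithm has $\dist(\se,\bP)>\epsilon$ with probability at least $1/2-o(1)$ on one of two instances. Here $C_2$ is any prescribed constant, and $\Delta$ and $\norm{\bM}_\infty$ do not depend on $n$, but $L\to\infty$.
\end{enumerate}
\end{proposition}

\section{Discussion and Future Directions}
The sample sizes claimed by NR are attainable by convex programming, for the elementary reason that $\cV$ has small dimension. Their least-squares program needs more comparisons per pair than they state. Like \eqref{eq:m} with $C_2=L^2$, our bound depends on $L/\Delta$, which can grow with $n$. Our argument uses the rank only in the truncation step. It would be interesting to find an equally short proof that replaces $d^2$ by $rd$ for an efficient algorithm.

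\appendix
\section{Proof of Proposition~\ref{prop:false}}
\begin{proof}
With $K=1$, least squares estimates a projection of the win probabilities instead of $\bM$. We choose features for which this projection swaps two large classes of items.

\paragraph{The instance: }Fix an integer $k\ge5$ and a large constant $\lambda$, and let $q\to\infty$. The $n=6q^k$ items are the pairs $(c,x)$, with a class $c\in\{\pm1,\pm2,\pm3\}$ and digits $x\in[q]^k$. Let $s$ and $f$ be the odd functions of $c$ whose values at $c=1,2,3$ are $(1,2,100)$ and $(-2,1,0)$. As vectors in $\R^n$, the functions $\one$, $s$ and $f$ are orthogonal. For $i=(c,x)$ and $j=(c',x')$, put
\[
M_{ij}=\lambda(s_c-s_{c'})+\lambda^{-1}\sum_{l=1}^k2^{-l}\sgn(x_l-x'_l),\qquad P_{ij}=\frac1{1+\exp(-M_{ij})}.
\]
The signs of $\bM$ give the lexicographic order, with $\Delta=2^{-k}/\lambda$. The set of values of its entries does not depend on $q\ge2$, and $\norm{\bM}_\infty\le201\lambda$. The entries between class $3$ and the other classes have modulus at least $97\lambda$, so $\norm{\bM}\ge50\lambda$.

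For the logit itself, \eqref{eq:ls} is undefined when $K=1$. So let $\psi$ be the logit on $I$, continued to $[0,1]$ with slope one. Then $b:=\psi(1)=-\psi(0)\le203\lambda$.

Let the rows of $\bA$ be an orthonormal basis for the span of $\one$, $s$, $f$ and the centered functions of a single digit. Then $d=3+k(q-1)$, $\kappa=1$ and $\bM\in\cV$. Each column of $\bA$ has squared length at most $(1+3+3+k(q-1))/n\le2d/n$. Take any $r\ge\operatorname{rank}\bM$, so that $r\ge2$.

Take $m=n$ and $K=1$. The right side of \eqref{eq:K} tends to zero. If $C_2=O(d^p)$, then \eqref{eq:m} holds for large $q$ once $k>2p+2$. For large $q$, every admissible radius satisfies $C_L\ge\norm{\bM}_F-2b\sqrt m\ge\lambda n$.

\paragraph{The projection: }Let $S_{ij}=\sgn(c-c')$ and $\bT=\Pi\bS$, so that $\norm{\bT}\le1$. Since $2P_e-1=\tanh(M_e/2)$, we have $\abs{2P_e-1-S_e}\le1/\lambda$ for $\lambda\ge3$.

The rows and columns of $\bS$ are orthogonal to the centered digit functions. Negating both classes shows that $y^\top\bS z=0$ when $y$ and $z$ are both odd functions of $c$, or both constant. Hence $\bT=\beta\one^\top-\one\beta^\top$, where $\beta$ is the projection of $\bS\one/n$ onto the span of $s$ and $f$. The odd function $\bS\one/n$ has values $(1,3,5)/6$. Therefore
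\[
6\beta=\tfrac15f+\tfrac{507}{10005}s,
\]
whose values at $c=1,2,3$ are $-0.349\ldots$, $0.301\ldots$ and $5.067\ldots$. So $\bT$ orders the classes, from the bottom, as $-3,1,-2,2,-1,3$.

\paragraph{The fit: }Give $\cV$ the inner product of $\norm{\cdot}$, and define $\Phi_e\in\cV$ by $\langle\Phi_e,\bX\rangle=X_e$ for $\bX\in\cV$. The bound on the columns of $\bA$ gives $\norm{\Phi_e}\le2d$. Put
\[
G=\frac1m\sum_{e\in\Xi}\Phi_e\otimes\Phi_e,\qquad \bR=\frac1m\sum_{e\in\Xi}(2\pe_e-1)\Phi_e .
\]
Then $\E G=\mathrm{Id}$, and $\E\bR=\Pi(2\bP-\one\one^\top)$ is within $1/\lambda$ of $\bT$. Under sampling without replacement, distinct centered summands have nonpositive expected inner product. So the mean squared deviations of $G$ (in Hilbert--Schmidt norm) and of $\bR$ are at most $16d^4/m$ and $4d^2/m$. Both tend to zero.

Since $\psi(\pe_e)=b(2\pe_e-1)$, the matrix $\bY=\Xe/b$ minimizes $\langle\bY,G\bY\rangle-2\langle\bR,\bY\rangle$ over the trace-norm ball of radius $C_L/b$ in $\cV$. The matrix $\bT$ has exactly two nonzero singular values, which are equal, and $\norm{\bT}_*\le\sqrt2\,n$. Its nearest point in that ball is therefore $\theta\bT$, where
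\[
\theta=\min\bigl(1,\,C_L/(b\norm{\bT}_*)\bigr)\ge1/300 .
\]
Put $\bD=\bY-\theta\bT$. The two optimality conditions are $\langle G\bY-\bR,\bD\rangle\le0$ and $\langle\bT-\theta\bT,\bD\rangle\le0$. Adding them gives
\[
\langle G\bD,\bD\rangle\le\bigl(\norm{\bR-\bT}+\norm{G-\mathrm{Id}}_{\mathrm{op}}\bigr)\norm{\bD}.
\]
Thus $\norm{\bD}\le2/\lambda$ with probability tending to one. On that event $\norm{\bX'/b-\theta\bT}\le4/\lambda$, because $\operatorname{rank}\bT\le r$.

\paragraph{The ranking: }Between distinct classes, the entries of $\theta\bT$ exceed an absolute positive constant in modulus. So $\bX'$ and $\bT$ differ in sign on only $O(n^2/\lambda^2)$ of these entries, with an absolute implied constant. All but $O(n/\lambda^2)$ rows contain fewer than $n/6$ such entries. Among those rows, items of class $1$ have Copeland score below $n/2$, and items of class $-1$ have score above $n/2$. Under $\bP$, however, class $1$ beats class $-1$. Hence
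\[
\dist(\se,\bP)\ge2\bigl(\tfrac16-O(\lambda^{-2})\bigr)^2>\tfrac1{20}
\]
for large $\lambda$. This proves (a).

\paragraph{The constant: }For (b), keep $\bA$ and $\bM$ with $k=5$. Take $\psi(x)=\sqrt n\,(x-1/2)$, so that $L=\sqrt n$, and consider the two instances $P^\pm_e=1/2\pm M_e/\sqrt n$. With $m=\lceil\sqrt n\,\rceil$ and $K=1$, both satisfy \eqref{eq:m} and \eqref{eq:K} for large $n$. Each comparison contributes $O(1/n)$ to the Kullback--Leibler divergence between the two laws of the data. By Pinsker's inequality, their total variation distance is $O(\sqrt{m/n})=o(1)$. The two true orders are opposite, so no ranking is within $1/20$ of both. The two success probabilities of any algorithm therefore sum to at most $1+o(1)$.
\end{proof}

\end{document}
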